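\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{One Head, Two Heads, $d$ Heads: The Optimal Risk of One-Layer Transformers in In-Context Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the number of heads controls the best possible performance of a one-layer softmax transformer in in-context linear regression. Earlier comparisons use a linear read-out and find that a second head improves a constant. We optimize over all weights, all embedding dimensions and all feed-forward read-outs, and find that it changes the rate. With $D$ noiseless Gaussian examples in dimension $d\ge4$, the optimal risk has order $1/D$ for one head. It has order $1/D^2$, up to logarithmic factors, for every number of heads from two to $d-1$, and it is zero from $d$ heads on. If a layer with $H$ heads runs for $L$ steps of chain of thought, the optimal risk has order $(d/D)^{L\min(H,2)}$ for $D\ge d^2$, until $HL$ approaches $d/2$. When $D$ is proportional to $d$ we find the exact limit at every noise level: with $3\le H=o(d)$ heads, each step is worth exactly two optimally tuned gradient steps.
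\end{abstract}

\section{Introduction}

A transformer performs in-context learning (ICL) when it predicts the label of a query from examples in its prompt, with its weights frozen. Since \cite{garg}, linear regression has been the standard test problem. For one layer of linear attention the picture is well understood: the optimal layer makes one step of gradient descent \cite{oswald,ahn,mahankali,zfb}.

Softmax attention brings in the number of heads. Cui et al.\ \cite{cui} computed the risk of one-head and two-head layers with structured weights. Both are of order $1/D$ for $D$ examples, and two heads have the smaller constant. He et al.\ \cite{he} showed that a positive and a negative head together approximate one debiased gradient step. Chen et al.\ \cite{chen} proved a gain of a factor $H$ when $H$ heads serve $H$ tasks. Huang et al.\ \cite{huang} showed that linear attention can make one further gradient step with each step of chain of thought.

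However, all these works read the prediction linearly from the attention output. They leave open the question behind the comparison: \textbf{what is the best that a transformer layer with $H$ heads can do?} The experiments in \cite{cui} suggest that much is at stake. With five features and embedding dimension $256$, their loss falls from $0.161$ with one head to $0.0014$ with sixteen. We answer the question for a layer followed by an arbitrary multilayer perceptron (MLP), and run for any number $L\ge1$ of steps.

We make four contributions.

First, we find the optimal risk of one head. It has order $(d/D)^L$, and no choice of weights or MLP does better. (Section~\ref{sec:single})

Second, we show that two heads square this risk, and that further heads gain at most a constant factor until $HL$ approaches $d/2$. (Section~\ref{sec:multi})

Third, for one step, the setting of \cite{cui}, we find the exponent of $D$ for every number of heads. It changes only twice, at $H=2$ and at $H=d$. (Section~\ref{sec:threshold})

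Finally, we compute the exact optimal risk in the high-dimensional limit, with or without noise. Without noise and with $D/d\to\alpha$, it is $1/(1+\alpha+\dots+\alpha^{2L})$ whenever $3\le H=o(d)$. (Section~\ref{sec:other})

Heads and sequential steps are therefore interchangeable up to a factor of two, and no further until their product is comparable to the dimension.

\section{Other Related Works}

Zhang et al.\ \cite{zwb} add a linear MLP to linear attention and obtain one gradient step from a learned starting point. Other lower bounds on the number of heads concern worst-case tasks, under restrictions on precision or on the read-out \cite{sanford,hsu,rajaraman}. Ours concern the average risk and need neither restriction.

We treat attention as a way to query a data matrix. Conditioning a Gaussian matrix on adaptive products with vectors is a standard tool for approximate message passing (AMP) \cite{bayati}, and query lower bounds for linear algebra appear in \cite{braverman,chewi,derezinski}. Celentano et al.\ \cite{celentano} prove that AMP is optimal among general first-order methods for estimating the whole coefficient vector. Our target is one linear functional of that vector, which changes the answer by a factor of two in the number of steps. The upper bound behind this factor has classical relatives: Lanczos quadrature for bilinear forms \cite{golub}, and the product of two errors in debiased estimation \cite{chernozhukov}. We also use the fact that the difference of two nearby heads acts as linear attention, as in \cite{he}.

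\section{Notations}\label{sec:notation}

A prompt consists of examples $z_i=(x_i,y_i)\in\R^{d+1}$, $i\le D$, and a query $x_q\in\R^d$. The matrices $X\in\R^{d\times D}$ and $Z\in\R^{(d+1)\times D}$ have columns $x_i$ and $z_i$, and $y\in\R^D$ is the label vector.

Keys and values are linear images of the $z_i$. So, whatever the embedding dimension, the scores of a head form a vector $Z^\top t$ with $t\in\R^{d+1}$, and its output is a linear image of
\[
o(t)=Z\,\phi(Z^\top t)\in\R^{d+1},
\]
where $\phi$ is the softmax function.

An \textbf{$(H,L)$-transformer} runs $L$ steps. In step $\ell$ it computes $o(t_{\ell1}),\dots,o(t_{\ell H})$. The vectors $t_{1h}$ are affine functions of $x_q$. For $\ell\ge2$, each $t_{\ell h}$ is an arbitrary measurable function of $x_q$ and the outputs of earlier steps. The prediction $\widehat y_q$ is an arbitrary measurable function of $x_q$ and all outputs.

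For $L=1$ this is the layer of \cite{cui}, with an affine read-in of unrestricted dimension and with an MLP after it. For $L>1$ the MLP emits a vector that serves as the next query token, as in continuous chain of thought \cite{hao,huang}. As in \cite{chen,he}, the heads attend to the examples only.

Most of our lower bounds hold for a larger class. In each step, an \textbf{$(H,L)$-procedure} first chooses $t_1,\dots,t_H$ and sees the vectors $Z^\top t_h$ (\emph{row queries}). It then chooses $p_1,\dots,p_H\in\R^D$ and sees the vectors $Zp_h$ (\emph{column queries}). Its choices and its prediction are measurable functions of $x_q$ and everything seen so far. This class contains softmax, linear, ReLU and hard attention, with or without additive positional encodings. It also allows attention to the query and to generated tokens, whose keys and values are known to the procedure. In particular it contains the unmasked layer of \cite{cui}.

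We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $s_{\min}$ for the least singular value, and $P_K$ for the orthogonal projection onto a subspace $K$. For a vector $u$, $K+u$ denotes the span of $K$ and $u$.

\section{The Value of Each Additional Head}

\subsection{Assumptions}

\begin{assumption}[Data Generation Model]\label{as:data}
The vectors $x_1,\dots,x_D,x_q\sim N(0,I_d)$, $\theta\sim N(0,I_d/d)$ and $\epsilon\sim N(0,I_D)$ are independent, and $y=X^\top\theta+\sigma\epsilon$ with $\sigma\ge0$.
\end{assumption}

This is the model of \cite{cui}, and we assume it throughout. We study
\[
R_\sigma(H,L)=\inf\ \E(\widehat y_q-\theta^\top x_q)^2,
\]
where the infimum is over all $(H,L)$-transformers. It is unchanged if the measurable maps are required to be MLPs (Appendix~\ref{app:prelim}).

\subsection{Optimal Risk of Single-Head Attention}\label{sec:single}

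\begin{theorem}[One Head]\label{thm:single}
Fix $\lambda\in(0,1)$. There are positive constants $c=c(\lambda)$ and $C_L$ such that
\begin{align*}
R_\sigma(1,L)&\ge c^L(d/D)^L&&\text{if } D\ge d,\ \ 2L\le(1-\lambda)d,\ \ 2L+2\le d,\\
R_0(1,L)&\le C_L(d/D)^L&&\text{if } D\ge d^2 .
\end{align*}
The lower bound holds for all $\sigma\ge0$ and all $(1,L)$-procedures.
\end{theorem}

Without noise, a head returns a weighted average of the inputs together with its exact label. After rescaling, this average can be made a vector $\widehat x$ that approximates $x_q$ with relative error $\sqrt{d/D}$. Each later step does the same for the part of $x_q$ that is still unexplained.

A head could also be used to estimate $\theta$, or to pursue both aims at once. The lower bound shows that mixing the two gains nothing. It follows the distances of $x_q$ and of $\theta$ to the subspaces seen so far, and shows that one head reduces their product by at most one factor of order $\sqrt{d/D}$. The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}.

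\subsection{Multi-Head Attention Squares the Risk}\label{sec:multi}

\begin{theorem}[Two or More Heads]\label{thm:multi}
Fix $\lambda\in(0,1)$. There are positive constants $c=c(\lambda)$ and $C_L$ such that, for all $H\ge2$,
\begin{align*}
R_\sigma(H,L)&\ge c^L(d/D)^{2L}&&\text{if } D\ge d,\ \ 2HL\le(1-\lambda)d,\\
R_0(H,L)&\le C_L(d/D)^{2L}&&\text{if } D\ge d^2 .
\end{align*}
The lower bound holds for all $\sigma\ge0$ and all $(H,L)$-procedures.
\end{theorem}

For $L=1$ the construction is short. The first head gives $\widehat x$ and $\theta^\top\widehat x$, and the second gives an estimate $\widehat\theta$. The MLP outputs $\theta^\top\widehat x+\widehat\theta^\top(x_q-\widehat x)$. The error is $(\theta-\widehat\theta)^\top(x_q-\widehat x)$, a product of two small vectors. The lower bound shows that further parallel heads cannot supply a third small factor. The proof is also in Appendices~\ref{app:upper} and~\ref{app:lower}.

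\subsection{The Threshold at $d$ Heads}\label{sec:threshold}

Some bound of the form $HL=O(d)$ is necessary in both lower bounds.

\begin{proposition}\label{prop:full}
If $HL\ge d$ and $D\ge d$, then $R_0(H,L)=0$. If $HL\ge d+1$ and $\sigma>0$, then $R_\sigma(H,L)$ is the Bayes risk.
\end{proposition}

For one step we close the gap between $d/2$ and $d$.

\begin{theorem}[Every Number of Heads]\label{thm:all}
Fix $d\ge4$. There are positive constants $c,C$ depending only on $d$ such that, for all large $D$,
\begin{align*}
c\,D^{-1}\le R_0(H,1)&\le C D^{-1}&&\text{if }H=1,\\
D^{-2}(\log D)^{-C}\le R_0(H,1)&\le C D^{-2}&&\text{if }2\le H\le d-1,\\
R_0(H,1)&=0&&\text{if }H\ge d .
\end{align*}
\end{theorem}

The new ingredient is a lower bound on a least singular value that is uniform over all softmax weights, including hard attention and nearly identical heads. The proof is in Appendix~\ref{app:all}.

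\begin{remark}
Theorem~\ref{thm:all} is false for general procedures, so its proof must use the form of the attention. Let $\sigma=0$ and $d/2<H\le d\le D$. Row queries reveal $P_AX$ for an $H$-dimensional space $A\ni x_q$. Choose $p_0$ with $P_AXp_0=x_q$, and choose $d-H$ independent vectors $p_j$ in the kernel of $P_AX$. Almost surely $x_q$ lies in the span of these $d-H+1\le H$ vectors $Xp_j$, whose labels are known.
\end{remark}

\section{Other Scenarios}\label{sec:other}

\subsection{Noisy Response in High Dimension}

For $\alpha>0$ and $\sigma\ge0$ define
\begin{equation}\label{eq:se}
\mathcal E_0=1,\qquad \mathcal E_{k+1}=\Big(1+\frac{\alpha}{\sigma^2+\mathcal E_k}\Big)^{-1}.
\end{equation}
This is the state evolution of AMP for a Gaussian prior \cite{bayati}. Equivalently, $\mathcal E_k$ is the limiting risk of the best estimator $f(XX^\top)Xy$ with $f$ a polynomial of degree less than $k$. These estimators include $k$ steps of gradient descent from zero, with any fixed step sizes and momentum.

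\begin{theorem}[Exact Limit]\label{thm:limit}
Fix $L\ge1$, $\sigma\ge0$ and $\alpha>0$. Let $d\to\infty$ with $D/d\to\alpha$ and $3\le H=o(d)$. Then
\[
R_\sigma(H,L)\longrightarrow\mathcal E_{2L}.
\]
The optimal risk of $(H,L)$-procedures has the same limit. For $\sigma=0$ the limit is $1/(1+\alpha+\dots+\alpha^{2L})$.
\end{theorem}

One layer of linear attention attains $\mathcal E_1$ \cite{ahn,mahankali}. The theorem says that an MLP after the attention improves this to exactly $\mathcal E_2$, and that no other attention nonlinearity would do better. The lower bound is a Cram\'er--Rao inequality along a direction built from the data. The proof is in Appendix~\ref{app:limit}.

\subsection{Prior Knowledge and Correlated Features}

Suppose that the inputs are $N(0,\Gamma)$ and that $\theta\sim N(\theta_*,s^2\Gamma^{-1}/d)$, with $\Gamma\succ0$, $\theta_*$ and $s>0$ fixed. The invertible linear map $(x,y)\mapsto(\Gamma^{-1/2}x,(y-\theta_*^\top x)/s)$ restores Assumption~\ref{as:data}, and it preserves the class of transformers. The optimal risk is therefore $s^2R_{\sigma/s}(H,L)$, and all our results apply.

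\section{Conclusion}

In noiseless in-context linear regression, a second head doubles the exponent of the optimal risk. The next change of exponent needs $HL$ to be proportional to the dimension.

Several questions remain. Our results concern the optimum over all weights. The constructions use differences of nearly equal heads, and we do not prove that training finds them. For $L\ge2$ we do not determine the risk when $HL$ lies between about $d/2$ and $d$. For $L=1$ and $d/2\le H<d$, a polylogarithmic gap remains. Lastly, our lower bounds need the examples to enter the attention linearly. Some such condition is necessary: if an earlier MLP writes $z_iz_i^\top$ into each token, one uniform head collects a sufficient statistic.

\begin{thebibliography}{99}\small
\bibitem{ahn} K. Ahn, X. Cheng, H. Daneshmand, S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS, 2023.
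\bibitem{bayati} M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.
\bibitem{borwein} P. Borwein, T. Erd\'elyi. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. Math. Ann., 2000.
\bibitem{braverman} M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
\bibitem{celentano} M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.
\bibitem{chen} S. Chen, H. Sheen, T. Wang, Z. Yang. Training dynamics of multi-head softmax attention for in-context learning: emergence, convergence, and optimality. arXiv:2402.19442, 2024.
\bibitem{chernozhukov} V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. Econom. J., 2018.
\bibitem{chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.
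\bibitem{cui} Y. Cui, J. Ren, P. He, J. Tang, Y. Xing. Superiority of multi-head attention in in-context linear regression. arXiv:2401.17426, 2024.
\bibitem{davidson} K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol. 1, 2001.
\bibitem{derezinski} M. Derezi\'nski, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{dumitriu} I. Dumitriu, A. Edelman. Matrix models for beta ensembles. J. Math. Phys., 2002.
\bibitem{garg} S. Garg, D. Tsipras, P. Liang, G. Valiant. What can transformers learn in-context? A case study of simple function classes. NeurIPS, 2022.
\bibitem{golub} G. Golub, G. Meurant. Matrices, Moments and Quadrature with Applications. Princeton, 2010.
\bibitem{halko} N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.
\bibitem{hao} S. Hao et al. Training large language models to reason in a continuous latent space. arXiv:2412.06769, 2024.
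\bibitem{he} J. He, X. Pan, S. Chen, Z. Yang. In-context linear regression demystified: training dynamics and mechanistic interpretability of multi-head softmax attention. arXiv:2503.12734, 2025.
\bibitem{hsu} D. Hsu, M. Xu. Attention-based representations for multi-task computation. arXiv:2608.04243, 2026.
\bibitem{huang} J. Huang, Z. Wang, J. D. Lee. Transformers learn to implement multi-step gradient descent with chain of thought. arXiv:2502.21212, 2025.
\bibitem{kent} J. Kent, D. Tyler. Redescending M-estimates of multivariate location and scatter. Ann. Statist., 1991.
\bibitem{mahankali} A. Mahankali, T. Hashimoto, T. Ma. One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. ICLR, 2024.
\bibitem{oswald} J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.
\bibitem{rajaraman} R. Rajaraman, R. Sundaram, A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.
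\bibitem{sanford} C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS, 2023.
\bibitem{zfb} R. Zhang, S. Frei, P. Bartlett. Trained transformers learn linear models in-context. JMLR, 2024.
\bibitem{zwb} R. Zhang, J. Wu, P. Bartlett. In-context learning of a linear transformer block: benefits of the MLP component and one-step GD initialization. NeurIPS, 2024.
\end{thebibliography}

\appendix
\section{Proofs}

Throughout, $\gamma=\sqrt{d/D}$ and $N=L\min(H,2)$. For a random variable $V$ we write $\|V\|_n=(\E|V|^n)^{1/n}$.

\subsection{Preliminaries}\label{app:prelim}

For a standard Gaussian $k\times m$ matrix $G$ with $k\ge m$, and for $s>0$,
\begin{gather}
\PP(\|G\|\ge\sqrt k+\sqrt m+s)\le e^{-s^2/2},\qquad
\PP(s_{\min}(G)\le\sqrt k-\sqrt m-s)\le e^{-s^2/2},\label{eq:conc}\\
\PP(s_{\min}(G)\le s)\le\Big(\frac{e\sqrt k\,s}{k-m+1}\Big)^{k-m+1}.\label{eq:small}
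\end{gather}
See \cite{davidson} for \eqref{eq:conc} and \cite[Proposition A.3]{halko} for \eqref{eq:small}. For $m=1$, \eqref{eq:small} follows from the chi-square Chernoff bound.

\paragraph{Reductions.}
Take a transformer or procedure with finite risk, and clip its prediction at a high level. By the theorems of Lusin and Tietze, each of its finitely many maps agrees with a continuous map outside a set of arbitrarily small probability. So we may assume that the maps are continuous and the prediction is bounded, at an arbitrarily small cost in risk. By universal approximation on compact sets, the maps of a transformer may even be MLPs.

With continuous maps and a bounded prediction, the risk is continuous in $\sigma$. Hence \emph{it suffices to prove each lower bound for $\sigma>0$}, and then to let $\sigma\to0$ with $d$ and $D$ fixed.

In the lower bounds we condition on $x_q$, and put $q=x_q/|x_q|$ and $\psi=\widehat y_q/|x_q|$. Since $\E|x_q|^2=d$, it suffices to bound
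\[
\mathcal R=d\;\E(\psi-\theta^\top q)^2
\]
from below for every fixed unit vector $q$. A query in the span of earlier queries of its type has a known answer. We replace it, by a fixed rule, with one outside that span.

\paragraph{The posterior.}
Consider any time in an adaptive sequence of row and column queries whose types come in a fixed order. The \emph{transcript} is the list of answers so far. Let $T\subset\R^{d+1}$ and $W\subset\R^D$ be the spans of the row and column queries, and put
\[
m=\dim W,\qquad U=XW,\qquad \bar A=\{a:(a,b)\in T\},\qquad S=\{a+b\theta:(a,b)\in T\}.
\]
The transcript determines all of these except $S$. If $T\not\subset\R^d\times\{0\}$, write $T=(A\times\{0\})\oplus\R(-\theta_0,1)$ and define
\[
\beta=P_{A^\perp}(\theta-\theta_0),\qquad \rho=|\beta|,\qquad v=\sigma^2+\rho^2,\qquad
r=y-X^\top\theta_0-X^\top P_A(\theta-\theta_0).
\]
Given the transcript, these are known functions of $\theta$. We have $\beta\in S$ and $\theta-\beta\in\bar A$, and at the true $\theta$ we have $r=X^\top\beta+\sigma\epsilon$. If $T\subset\R^d\times\{0\}$, put $\rho=\infty$.

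\begin{lemma}\label{lem:post}
Let $\sigma>0$.
\begin{enumerate}
\item[(a)] Given the transcript, $\theta$ has density proportional to $e^{-\Psi/2}$, where
\[
\Psi(\theta)=d|\theta|^2+\frac{|P_W(y-X^\top\theta)|^2}{\sigma^2}+(D-m)\log v+\frac{|P_{W^\perp}r|^2}{v}.
\]
The last two terms are absent if $\rho=\infty$. This law is invariant under the orthogonal maps that fix $\bar A+U$ pointwise.
\item[(b)] Given $\theta$, $\epsilon$ and the transcript, $P_{S^\perp}XP_{W^\perp}$ is a standard Gaussian map from $W^\perp$ to $S^\perp$.
\item[(c)] Suppose there are at most $n$ queries of each type. On an enlarged probability space there are standard Gaussian matrices $G\in\R^{d\times n}$ and $G'\in\R^{D\times n}$ such that, at all times,
\[
\|P_{S^\perp}XP_W\|\le\|G\|,\qquad \|P_{W^\perp}X^\top P_S\|\le\|G'\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
After Gram--Schmidt, each query reveals the inner products of $Z$ with a fixed number of new orthonormal matrices, chosen from the earlier answers. Complete these matrices measurably to an orthonormal basis. The map from a matrix to its coordinates in this adaptive basis is a bijection that preserves norms. It preserves the standard Gaussian measure, under which each coordinate is $N(0,1)$ given the earlier ones. Hence it preserves Lebesgue measure.

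So the conditional density of $(\theta,Z)$ is proportional to the joint density restricted to the affine space of matrices consistent with the answers. This is the same as if the realized queries had been fixed in advance. We may therefore prove (a) and (b) for fixed $T$ and $W$.

(a) Rotate $\R^D$ so that $W$ is a coordinate subspace. Then $m$ examples are seen in full, which gives the second term of $\Psi$. If $\rho=\infty$, what is seen of the others carries no information about $\theta$. Otherwise, of each other example we see $P_Ax_i$ and
\[
y_i-\theta_0^\top x_i=(\theta-\theta_0)^\top P_Ax_i+(\beta^\top x_i+\sigma\epsilon_i).
\]
The last bracket is $N(0,v)$ and independent of $P_Ax_i$, which gives the last two terms. Finally, $\Psi$ depends on $\theta$ only through $|\theta|$ and $P_{\bar A+U}\theta$.

(b) Given $\theta$ and $\epsilon$, the transcript is equivalent to $(P_SX,XP_W)$.

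(c) Let $p_1,p_2,\dots$ be the orthonormalized column queries, and let $S(j)$ be the space $S$ when $p_j$ is asked. By (b), $P_{S(j)^\perp}Xp_j$ is a standard Gaussian vector of $S(j)^\perp$ given the past. Add an independent standard Gaussian vector of $S(j)$ to get $g_j$. The $g_j$ are then independent $N(0,I_d)$. Since $S$ only grows, $P_{S^\perp}Xp_j=P_{S^\perp}g_j$ at all later times. Take $G$ with columns $g_j$. For $G'$, exchange rows and columns, and use the successive orthonormal basis vectors of $S$.
\end{proof}

The next lemma reduces the risk to two distances. Put $\delta=\dist(q,U)$.

\begin{lemma}\label{lem:two}
Let $\sigma>0$, $D\ge d$ and $\eta>0$. For a universal $c>0$ and every function $\psi$ of the transcript,
\[
\mathcal R\ge c\,\eta^2\;\PP\big(\delta\min(1,\gamma\rho)\ge\eta,\ \ \|X\|\le4\sqrt D,\ \ |\epsilon|\le4\sqrt D\big).
\]
\end{lemma}

By \eqref{eq:conc}, the two norm conditions fail with probability at most $2e^{-2D}$.

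\begin{proof}
Fix a transcript with $\delta>0$, and let $h=\eta P_{U^\perp}q/(2\sqrt d\,\delta^2)$. Then $h^\top q=\eta/(2\sqrt d)$ and $P_WX^\top h=0$. On the stated event, $|h|\le1/(2\sqrt d)$ and $|h|\le\rho/(2\sqrt D)$.

We claim that, on this event, $s\mapsto\Psi(\theta+sh)$ has second derivative at most $C$ on $[-1,1]$. The first term of $\Psi$ contributes $2d|h|^2\le1$, and the second term is constant. If $\rho<\infty$, then $\sqrt v$ changes by at most a factor $2$ along the segment, and
\[
|r|\le C\sqrt{Dv},\qquad |r'|\le\|X\||h|\le C\sqrt v,\qquad |v'|\le Cv/\sqrt D,\qquad |v''|\le Cv/D .
\]
Since $r''=0$, the second derivatives of $D\log v$ and $|P_{W^\perp}r|^2/v$ are bounded. This proves the claim.

Let $\pi$ be the posterior density. By the claim and the AM--GM inequality, the stated event implies that $\theta$ lies in
\[
\mathcal G=\{\theta:\ \pi(\theta+h)+\pi(\theta-h)\ge c\,\pi(\theta)\}.
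\]
Let $I=\{\theta:|\psi-\theta^\top q|<h^\top q/2\}$. The sets $I-h$, $I$ and $I+h$ are disjoint, so $\pi(I^c)\ge c\,\pi(I\cap\mathcal G)$. Thus $\pi(\mathcal G)\le C\pi(I^c)$. On $I^c$ we have $d(\psi-\theta^\top q)^2\ge\eta^2/16$. Now average over transcripts.
\end{proof}

\subsection{Upper Bounds in Theorems \ref{thm:single} and \ref{thm:multi}, and Proposition \ref{prop:full}}\label{app:upper}

In every construction, the first head of the first step computes $o(t_0)$ at a base point $t_0$. Let $p=\phi(Z^\top t_0)$. As $\eta\to0$,
\begin{equation}\label{eq:probe}
\frac{o(t_0+\eta t)-o(t_0)}{\eta}\longrightarrow Z(\diag p-pp^\top)Z^\top t,
\end{equation}
locally uniformly in $t$. We say that a head \emph{probes} $t$ if it supplies the right side of \eqref{eq:probe}. Our predictors are almost surely continuous in the probed values, so their finite-difference versions converge almost surely. Clip the prediction at a fixed level, let $\eta\to0$, and then let the level grow. By dominated convergence, $R_\sigma(H,L)$ is at most the risk of the predictor that uses exact probes.

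\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:single} and \ref{thm:multi}]
Take $t_0=(w,0)$ with $w=\kappa x_q$, where $\kappa>0$ is chosen below. Put
\[
u=Xp,\qquad \Sigma=X(\diag p-pp^\top)X^\top,\qquad \Delta=I-\Sigma,\qquad \xi=x_q-u/\kappa .
\]
The base head returns $(u,\theta^\top u)$. Probing $(a,b)$ returns $\Sigma(a+b\theta)$ and $\theta^\top\Sigma(a+b\theta)$.

In step $\ell=2,\dots,L$, the first head probes $(\Delta^{\ell-2}\xi,0)$. This yields $\Delta^{\ell-1}\xi$ and $\theta^\top\Sigma\Delta^{\ell-2}\xi$. In the identity
\[
\theta^\top x_q=\frac{\theta^\top u}{\kappa}+\sum_{j=0}^{L-2}\theta^\top\Sigma\Delta^j\xi+\theta^\top\Delta^{L-1}\xi ,
\]
every term on the right except the last is then known. With one head, we drop the last term.

With two heads, the second head probes $(-\widehat\theta_{\ell-1},1)$ in step $\ell$, where $\widehat\theta_0=0$. This yields $\widehat\theta_\ell=\widehat\theta_{\ell-1}+\Sigma(\theta-\widehat\theta_{\ell-1})$, so $\theta-\widehat\theta_L=\Delta^L\theta$. We replace the last term by $\widehat\theta_L^\top\Delta^{L-1}\xi$.

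In both cases the error is $\theta^\top\Delta^{N-1}\xi$. Since $\theta$ is independent of $(\Delta,\xi)$, the risk is at most
\begin{equation}\label{eq:ub}
\frac{1}{d\kappa^2}\,\E\big[\|\Delta\|^{2N-2}\,|u-w|^2\big].
\end{equation}

Condition on $x_q$ and let $\tau=|w|$. Write $V\lesssim a$ if $\|V\|_n\le C_ne^{C_n\tau^2}a$ for every $n$. By H\"older's inequality, such bounds can be multiplied. Write $x_i=(s_i,g_i)$, where $s_i$ is the coordinate along $w$. Put $\omega_i=e^{\tau s_i-\tau^2/2}$, and let bars denote averages over $i$.

Jensen's inequality gives $1/\bar\omega\le e^{\tau^2/2-\tau\bar s}\lesssim1$, so $Dp_i=\omega_i/\bar\omega\lesssim1$. Hence $|p|\lesssim D^{-1/2}$ and $\max_ip_i\le(\sum_i p_i^4)^{1/4}\lesssim D^{-3/4}$. We need three estimates.
\begin{itemize}
\item The variables $\omega_i(s_i-\tau)$ and $\omega_i((s_i-\tau)^2-1)$ have mean zero. By Rosenthal's inequality, $\sum p_i(s_i-\tau)$ and $\sum p_i((s_i-\tau)^2-1)$ are $\lesssim D^{-1/2}$.
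\item Given the $s_i$, the vectors $\sum p_ig_i$ and $\sum p_i(s_i-\tau)g_i$ are centered and Gaussian, with coordinate variances $\lesssim1/D$. So their norms are $\lesssim\gamma$.
\item Given the $s_i$, Bernstein's inequality and a net of the sphere bound each moment of $\|\sum p_ig_ig_i^\top-I\|$ at the scale $\sqrt d\,|p|+d\max_ip_i$. This is $\lesssim\gamma$ because $D\ge d^2$.
\end{itemize}
Now $u-w=\sum p_i(x_i-w)$ and $\Sigma=\sum p_i(x_i-w)(x_i-w)^\top-(u-w)(u-w)^\top$. So $|u-w|\lesssim\gamma$ and $\|\Delta\|\lesssim\gamma$. Thus \eqref{eq:ub} is at most $C_L(d\kappa^2)^{-1}\gamma^{2N}\,\E e^{C_L\kappa^2|x_q|^2}$. With $\kappa^2=1/(4C_Ld)$, the last expectation is at most $2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:full}]
Take $t_0=0$, so that the base head returns the mean $\bar z$. The other heads probe $(e_1,0),(e_2,0),\dots$, where the $e_j$ are the coordinate vectors.

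If $\sigma=0$, we obtain $\bar x,\Sigma e_1,\dots,\Sigma e_{d-1}$ and their inner products with $\theta$. Here $D\Sigma$ is Wishart with $D-1\ge d-1$ degrees of freedom, and is independent of $\bar x$. So these $d$ vectors are almost surely a basis, and they determine $\theta$.

With $d$ probes and any $\sigma>0$, we obtain $XX^\top$ and $Xy$. These give the posterior mean $(XX^\top+d\sigma^2I)^{-1}Xy$.
\end{proof}

\subsection{Lower Bounds in Theorems \ref{thm:single} and \ref{thm:multi}}\label{app:lower}

Call a positive random variable $\zeta$ \emph{tame} if $\E\log_+(1/\zeta)\le C(\lambda)$. Write $V\succeq V'$ if $V\ge\Pi V'$, where $\Pi$ is a product of $O(L)$ tame variables. By Markov's inequality for the sum of logarithms, such a product is at least $c^L$ with probability $0.9$. No independence is needed.

By \eqref{eq:conc}, $\sqrt D/\|X\|$ is tame. By \eqref{eq:small},
\begin{equation}\label{eq:tame}
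s_{\min}(G)/\sqrt d\ \text{ is tame if $G$ is standard Gaussian of size $k\times H$, $k\le d$ and } k-H+1\ge\lambda d/2 .
\end{equation}

We prove that at the end of the run
\[
\text{(i) }\ \delta\succeq\gamma^L,\qquad
\text{(ii) }\ \rho\succeq\gamma^{L-1},\qquad
\text{(iii) }\ \delta\rho\succeq\gamma^{L-1}\ \text{ if }H=1 .
\]
These give $\delta\min(1,\gamma\rho)\ge c^L\gamma^N$ with probability at least $0.8$. Lemma~\ref{lem:two} then gives $\mathcal R\ge c^L\gamma^{2N}$, after decreasing $c$, and this proves both lower bounds. In (ii) and (iii) there is nothing to prove when $\rho=\infty$.

A subscript $\ell$ refers to the end of step $\ell$. Let the columns of $Q_\ell$ be an orthonormal basis of $W_\ell\cap W_{\ell-1}^\perp$, and put $Y_\ell=XQ_\ell\in\R^{d\times H}$. For a subspace $K$, a vector $z\notin K$ and a matrix $Y$ whose range is not in $K$,
\begin{equation}\label{eq:sine}
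\frac{\dist(z,K+\operatorname{range}Y)}{\dist(z,K)}
=\min_{a:\,Ya\notin K}\frac{\dist(Ya,K+z)}{\dist(Ya,K)}
\ \ge\ \frac{s_{\min}(P_{(K+z)^\perp}Y)}{\|Y\|}.
\end{equation}
Indeed, both sides of the equality are the sine of the angle between $z$ and the range of $Y$, after projection onto $K^\perp$.

\paragraph{Proof of (i).}
Apply Lemma~\ref{lem:post}(b) just before the column queries of step $\ell$. The projection of $Y_\ell$ onto $(S_\ell+U_{\ell-1}+q)^\perp$ is a standard Gaussian $k\times H$ matrix with $k-H+1\ge d-2H\ell\ge\lambda d$. By \eqref{eq:tame}, and by \eqref{eq:sine} with $K=U_{\ell-1}$ and $z=q$, the ratio $\delta_\ell/\delta_{\ell-1}$ is at least $\gamma$ times two tame variables. Since $\delta_0=1$, (i) follows.

\paragraph{Proof of (ii).}
Define
\[
K_\ell'=\bar A_\ell+U_{\ell-1}+q,\qquad K_\ell=\bar A_\ell+U_\ell+q,\qquad
\chi_\ell'=\dist(\theta,K_\ell'),\qquad \chi_\ell=\dist(\theta,K_\ell).
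\]
The variable $\chi_0=\dist(\theta,\R q)$ is tame.

The transcript after step $\ell-1$ determines $K_\ell'\supset K_{\ell-1}$. Given that transcript, $P_{K_{\ell-1}^\perp}\theta$ has a uniformly random direction, by Lemma~\ref{lem:post}(a). So $\chi_\ell'/\chi_{\ell-1}$ is the length of the projection of a uniform unit vector, in dimension at most $d$, onto a subspace of dimension at least $d-2H\ell\ge\lambda d$. Writing this as a ratio of Gaussian norms shows that
\begin{equation}\label{eq:beta}
\chi_\ell'/\chi_{\ell-1}\ \text{ is tame.}
\end{equation}

Next, $K_\ell'+\theta\supset S_\ell$. By Lemma~\ref{lem:post}(b), the projection of $Y_\ell$ onto $(K_\ell'+\theta)^\perp$ is a standard Gaussian $k\times H$ matrix with $k-H+1\ge d-2H\ell-1$. This is at least $\lambda d/2$ if $\ell<L$. It is also at least $\lambda d/2$ if $H=1$ and $\ell=L$, because then $d-2L\ge2$. In these cases
\begin{equation}\label{eq:fresh}
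s_{\min}(P_{(K_\ell'+\theta)^\perp}Y_\ell)/\sqrt d\ \text{ is tame.}
\end{equation}
By \eqref{eq:sine}, for $\ell<L$ the ratio $\chi_\ell/\chi_\ell'$ is at least $\gamma$ times two tame variables. Hence $\chi_L'\succeq\gamma^{L-1}$. Since $\theta-\beta\in\bar A_L$, we have $\rho\ge\chi_L'$, and (ii) follows.

\paragraph{Proof of (iii).}
Now $Y_\ell$ is a single vector $u_\ell$. By the equality in \eqref{eq:sine}, and since $K_\ell'\supset U_{\ell-1}+q$,
\[
\frac{\delta_\ell}{\delta_{\ell-1}}\cdot\frac{\chi_\ell}{\chi_\ell'}
=\frac{\dist(u_\ell,U_{\ell-1}+q)}{\dist(u_\ell,U_{\ell-1})}\cdot\frac{\dist(u_\ell,K_\ell'+\theta)}{\dist(u_\ell,K_\ell')}
\ \ge\ \frac{\dist(u_\ell,K_\ell'+\theta)}{\dist(u_\ell,U_{\ell-1})}.
\]
Let $Y=(u_1,\dots,u_L)$, which has rank $L$ almost surely. The product of the denominators $\dist(u_\ell,U_{\ell-1})$ is the product of the singular values of $Y$. So it is at most $\|X\|^{L-1}s_{\min}(Y)$. Multiplying over $\ell$, and using \eqref{eq:beta} and \eqref{eq:fresh}, gives
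\begin{equation}\label{eq:vol}
\delta\,\chi_L\ \succeq\ \gamma^{L-1}\,\frac{\sqrt d}{s_{\min}(Y)} .
\end{equation}

Since $\dim S\le L=\dim U$, we have $\|P_{U^\perp}P_S\|\le\|P_{S^\perp}P_U\|$. Indeed, the two sides are equal if the dimensions agree, and otherwise the right side is $1$. Since $\theta-\beta\in\bar A$ and $\beta\in S$, Lemma~\ref{lem:post}(c) gives
\[
\chi_L\le\dist(\beta,U)\le\rho\,\|P_{S^\perp}P_U\|\le\rho\,\frac{\|P_{S^\perp}Y\|}{s_{\min}(Y)}\le\rho\,\frac{\|G\|}{s_{\min}(Y)},
\]
where $G$ is standard Gaussian of size $d\times L$. Insert this into \eqref{eq:vol}. The factor $s_{\min}(Y)$ cancels, and $\sqrt d/\|G\|$ is tame. This proves (iii). \qed

\subsection{Theorem \ref{thm:all}}\label{app:all}

In this subsection, constants depend only on $d$, $D$ is large in terms of $d$, and $\Lambda=\log D$.

\begin{lemma}\label{lem:exp}
Let $w_1,\dots,w_k\in\R^{d+1}$ be distinct, with $k\le d$, and let $F(\zeta)=(e^{w_h^\top\zeta})_{h\le k}$. Let $\zeta_1,\dots,\zeta_D$ be independent $N(0,I_{d+1})$. Let $\xi_i\in\R^k$ be the first $k$ coordinates of $\zeta_i$, and put $F_i=F(\zeta_i)$ and $M=\sum_i\xi_iF_i^\top$. With probability at least $\Lambda^{-C}$,
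\[
\sum_i(F_i^\top f)^2\le C\Lambda^2\,|Mf|^2\qquad\text{for all }f\in\R^k .
\]
The constants do not depend on $w_1,\dots,w_k$.
\end{lemma}

\begin{proof}
\emph{Step 1: normalization.} The claim is unchanged if $F$ is replaced by $BF$ with $B$ invertible. As for M-estimators of scatter \cite{kent}, choose $B$ to minimize
\[
D\,\E\log(1+|BF|^2)-2\log|\det B| .
\]
To see that a minimizer exists, note that $f^\top F\ne0$ almost surely for each $f\neq0$. By compactness, there is $a>0$ with $\PP(|f^\top F|\ge a)\ge1/2$ for all unit $f$. So the objective is at least
\[
\tfrac D2\log(1+a^2\|B\|^2)-2(k-1)\log\|B\|-2\log s_{\min}(B),
\]
which is coercive for $D>2k$. After renaming $BF$ as $F$, the first-order condition reads
\[
\E\frac{FF^\top}{1+|F|^2}=\frac ID .
\]
Taking the trace gives $\E\min(1,|F|^2)\le2k/D$. Splitting at $|\xi|=C_n\sqrt\Lambda$ then gives, for each $n\ge0$,
\begin{equation}\label{eq:mom}
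\E\big[|\xi|^n\min(1,|F|^2)\big]\le C_n\Lambda^{n/2}/D .
\end{equation}
Let $\mu$ be the probability law of density $(1-k/D)^{-1}(1+|F|^2)^{-1}$ with respect to the Gaussian law. Then $\E_\mu FF^\top=I/(D-k)$ and $\E_\mu|\xi|^2|F|^2\le C\Lambda/D$. Also $\mu(E)\ge\PP(E)-k/D$ for every set $E$.

\emph{Step 2: for all unit vectors $e,f\in\R^k$,}
\begin{equation}\label{eq:var}
\Var_\mu\big((e^\top\xi)(f^\top F)\big)\ge c/D .
\end{equation}
Put $\tau=e^\top\xi$ and $\varphi=f^\top F$, and regard $e$ as a vector of $\R^{d+1}$. We use an elementary inequality of Remez type; compare \cite{borwein}. Along any line in direction $e$, $\varphi$ is a combination of $k$ real exponentials. So for every step size $s$ it satisfies a nontrivial linear recurrence of order $k$. Centering the recurrence at its largest coefficient gives
\[
|\varphi(\zeta)|\le\sum_{0<|j|\le k}|\varphi(\zeta+jse)| .
\]
Let $\varphi_*=\min(1,\varphi^2)$. Averaging over $s\in[0,1]$ gives $\varphi_*(\zeta)\le C\int_{-k}^k\varphi_*(\zeta+se)\,ds$. The normal density is bounded below on $[-k-1,k+1]$. So for $0<a\le1$,
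\[
\E_\mu[\varphi^2;|\tau|\le a]\le C\,\E[\varphi_*;|\tau|\le a]\le Ca\,\E\varphi_*\le Ca/D .
\]
Since $\E_\mu\varphi^2\ge1/D$, a small constant $a$ gives $\E_\mu\tau^2\varphi^2\ge c_1/D$.

It remains to control the mean $b=\E_\mu\tau\varphi$. Integrate $b^2\le2(\tau\varphi-b)^2+2\tau^2\varphi^2$ over $\{|\tau|\le a\}$. This set has $\mu$-measure at least $ca$ for fixed $a$ and large $D$. So $b^2\le C\Var_\mu(\tau\varphi)/a+Ca/D$. Choosing $a$ with $Ca\le c_1/2$ proves \eqref{eq:var}.

\emph{Step 3: the determinant dominates the minors.} In this step the samples are independent with law $\mu$. Let $M'=M-\xi_DF_D^\top$. Let $\wedge^jM$ be the vector of all $j\times j$ minors of $M$, and put
\[
a_j^2=\E_\mu|\wedge^jM'|^2,\qquad b_j^2=\E_\mu|\wedge^jM|^2,\qquad a_0=b_0=1,\qquad a_{-1}=0 .
\]
Minors are affine in a rank-one update, so
\begin{equation}\label{eq:ab}
|a_j-b_j|\le C\sqrt{\Lambda/D}\;a_{j-1}.
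\end{equation}
By Cauchy--Binet, each minor of $M$ is a sum of terms that involve at most $k$ samples. Let $\Var_D$ denote variance in the last sample, summed over coordinates. The Hoeffding decomposition and symmetry give
\begin{equation}\label{eq:hoef}
D\,\E_\mu\Var_D(\wedge^jM)\le k\,b_j^2 .
\end{equation}

Condition on $M'$. Orthogonal changes of basis on either side preserve $\Var_D(\wedge^jM)$, so we may take $M'=\diag(s_1,\dots,s_k)$ with $s_1\ge\dots\ge s_k\ge0$. Let $\xi^{(j)}$ and $F^{(j)}$ be the coordinates of $\xi_D$ and $F_D$ in these bases.

For $1\le j<k$, the minor with rows $1,\dots,j$ and columns $1,\dots,j-1,j+1$ equals $s_1\cdots s_{j-1}\,\xi^{(j)}F^{(j+1)}$. By \eqref{eq:var} and \eqref{eq:hoef}, $b_j\ge ca_{j-1}$. By \eqref{eq:ab}, also $a_j\ge ca_{j-1}$.

For $j=k$, we have $\det M=\prod_is_i+\sum_j(\prod_{i\ne j}s_i)\,\xi^{(j)}F^{(j)}$. Apply \eqref{eq:var} to the term $j=k$. The coefficients of the other terms are at most $s_1\cdots s_{k-2}s_k$, whose square is at most $(s_1\cdots s_{k-2})(s_1\cdots s_k)$. Hence
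\[
(s_1\cdots s_{k-1})^2\le CD\Var_D(\det M)+C\Lambda\,(s_1\cdots s_{k-2})(s_1\cdots s_k),
\]
where the last term is absent if $k=1$. Take expectations, and use \eqref{eq:hoef}, Cauchy--Schwarz and \eqref{eq:ab}:
\[
a_{k-1}^2\le Cb_k^2+C\Lambda a_{k-2}a_k\le Cb_k^2+C\Lambda a_{k-1}\big(b_k+C\sqrt{\Lambda/D}\,a_{k-1}\big).
\]
For large $D$ it follows that
\begin{equation}\label{eq:dom}
a_{k-1}\le C\Lambda b_k,\qquad b_j\le C\Lambda b_k\quad(0\le j\le k).
\end{equation}

\emph{Step 4: the claim under a tilted law.} Let $\nu$ have density $(\det M)^2/b_k^2$ with respect to $\mu^{\otimes D}$. The Sherman--Morrison formula gives the polynomial identity $F_D^\top\adj M=F_D^\top\adj M'$. So
\[
\E_\nu\sum_i|F_i^\top M^{-1}|^2=\frac{D}{b_k^2}\,\E_\mu|F_D^\top\adj M'|^2=\frac{D}{D-k}\cdot\frac{a_{k-1}^2}{b_k^2}\le C\Lambda^2 .
\]
Since $|F_i^\top f|\le|F_i^\top M^{-1}|\,|Mf|$, the event $E$ of the lemma has $\nu(E)\ge1/2$ by Markov's inequality.

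\emph{Step 5: return to the Gaussian law.} We show that $\|d\nu/d\PP\|_2\le\Lambda^C$. Cauchy--Schwarz then gives $1/2\le\Lambda^C\,\PP(E)^{1/2}$, which finishes the proof.

Let $J=\{i:|F_i|>1\}$. Write $M=M_0+M_1+M_2$, where $M_2$ is the sum over $J$, and $M_0$ is the Gaussian expectation of the sum over the complement of $J$. Put $\Theta=\sum_{i\in J}|\xi_i|$. By \eqref{eq:mom} and Rosenthal's inequalities, each fixed moment of $\|M_1\|$ and of $\Theta$ is at most $\Lambda^C$.

For a matrix $B$ put $\langle B\rangle=\sum_{j=0}^k|\wedge^jB|$. Laplace expansion gives $\langle B+B'\rangle\le C\langle B\rangle\langle B'\rangle$. Cauchy--Binet gives $\langle M_2\rangle\le C(1+\Theta)^k\prod_{i\in J}|F_i|$. Therefore
\[
\frac{d\nu}{d\PP}\le\frac{C(\det M)^2}{b_k^2\prod_i(1+|F_i|^2)}\le C\,\frac{\langle M_0\rangle^2}{b_k^2}\,(1+\|M_1\|)^{2k}(1+\Theta)^{2k}.
\]

It remains to show that $\langle M_0\rangle\le\Lambda^Cb_k$. We have $\PP(J=\emptyset)\ge(1-2k/D)^D\ge c$ and $\E\sum_{i\notin J}|F_i|^2\le2k$. By Markov's inequality, with probability at least $c/2$ we have simultaneously $J=\emptyset$, $\sum_i|F_i|^2\le C$ and $\|M_1\|\le\Lambda^C$. On this event the density of $\mu^{\otimes D}$ is at least $e^{-C}$, so the event also has constant probability under $\mu^{\otimes D}$. On it, $\langle M_0\rangle=\langle M-M_1\rangle\le\Lambda^C\langle M\rangle$. Hence $\langle M_0\rangle\le\Lambda^C\sum_jb_j\le\Lambda^Cb_k$ by \eqref{eq:dom}, after increasing $C$.
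\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Theorems~\ref{thm:single} and~\ref{thm:multi} and Proposition~\ref{prop:full} give everything except the lower bound for $2\le H\le d-1$. For that, take $\sigma>0$ and condition on $x_q$. The vectors $t_h=(a_h,b_h)$ are now fixed. Discard repetitions, leaving $k\le d-1$ of them.

Condition also on $\theta$. The space $W$ is spanned by the vectors $(e^{w_h^\top\zeta_i})_{i\le D}$, where $\zeta_i=(x_i,\epsilon_i)$ and the $w_h=(a_h+b_h\theta,\,b_h\sigma)$ are distinct. Choose coordinates whose first $k$ axes lie in $q^\perp\subset\R^d$. By Lemma~\ref{lem:exp}, with probability at least $\Lambda^{-C}$ we have $|P_{q^\perp}Xp|\ge c|p|/\Lambda$ for all $p\in W$. Then \eqref{eq:sine} gives $\delta\ge c/(\Lambda\|X\|)$.

The space $\bar A$ is fixed and has dimension less than $d$. So $\rho\ge\dist(\theta,\bar A)\ge c$ on an event of probability $1/2$ that depends only on $\theta$. Lemma~\ref{lem:two} with $\eta=c/(\Lambda D)$ now gives $\mathcal R\ge D^{-2}\Lambda^{-C}$, uniformly in $\sigma$ and in the weights.
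\end{proof}

\subsection{Theorem \ref{thm:limit}}\label{app:limit}

\begin{proof}[Proof of the upper bound]
Take $t_0=0$. Since $\bar z$ is known, probing $t$ yields $ZZ^\top t$. Put $M=XX^\top/d$ and $b=Xy/d$. In $L$ steps, the second head computes $M^jx_q$ for $j\le L$. The third head first probes $(0,1)$ to get $b$, and then computes $M^jb$ for $j\le L-1$. So we can output $x_q^\top f(M)b$ for any polynomial $f$ of degree less than $2L$. Its risk is
\[
\tfrac1d\,\E\tr\big[(I-Mf(M))^2+\sigma^2Mf(M)^2\big].
\]

Let $B$ be the infinite matrix with $\sqrt\alpha$ on the diagonal, $1$ just below the diagonal, and $0$ elsewhere. For each $j$ we have $d^{-1}\E\tr M^j\to e_1^\top(BB^\top)^je_1$. This is the Marchenko--Pastur law in bidiagonal form; see \cite{dumitriu}. So the risk tends to $|e_1-Bz|^2+\sigma^2|z|^2$, where $z=B^\top f(BB^\top)e_1$.

As $f$ ranges over polynomials of degree less than $k$, $z$ ranges over the span of $e_1,\dots,e_k$. Let $m_k$ be the minimum over this span. Then $m_0=1$. Minimizing first over $z_2,\dots,z_k$ gives
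\[
m_k=\min_{z_1}\big[(1-\sqrt\alpha z_1)^2+(\sigma^2+m_{k-1})z_1^2\big]=\Big(1+\frac{\alpha}{\sigma^2+m_{k-1}}\Big)^{-1}.
\]
Thus $m_{2L}=\mathcal E_{2L}$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Take $\sigma>0$, and use $\alpha=D/d$ in \eqref{eq:se}. We prove $\mathcal R\ge(1-o(1))\mathcal E_{2L}$, uniformly in $\sigma$ and in the procedure. This suffices, since $\mathcal E_{2L}$ is continuous in $(\alpha,\sigma)$.

\emph{Step 1: extra queries.} We give the procedure more information, which it may ignore. At the start we ask the row query $(0,1)$, which reveals $y$. Then $\theta_0=0$, $\bar A=A$ and $S=A+\theta$ at all times.

Put $V_1=q$. In step $\ell$ we add the row query $(V_\ell,0)$ and the column query
\[
s_\ell=P_{W_{\ell-1}^\perp}X^\top V_\ell .
\]
In step $L$ we also add column queries that span $y$ and $X^\top A_L$. After step $\ell$, let $V_{\ell+1}$ be the shortest vector in $(A_\ell+U_{\ell-1})^\perp$ with
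\[
P_{W_\ell}X^\top V_{\ell+1}=-s_\ell .
\]
The transcript determines this vector, and Step 2 shows that it exists almost surely. There are at most $5HL=o(d)$ queries of each type.

The vectors $V_1,\dots,V_{L+1}$ are mutually orthogonal, and so are $s_1,\dots,s_L\in W_L$. Moreover $X^\top V_1=s_1$, and $X^\top V_{\ell+1}=s_{\ell+1}-s_\ell$ for $\ell<L$.

\emph{Step 2: lengths.} Lemma~\ref{lem:post}(c) gives $|s_\ell|\le\|G'\|\,|V_\ell|$. Define $Q_\ell$ as in Appendix~\ref{app:lower}, and let
\[
\mu_\ell=s_{\min}\big(P_{(A_\ell+U_{\ell-1}+\theta)^\perp}XQ_\ell\big).
\]
By Lemma~\ref{lem:post}(b), this is the least singular value of a standard Gaussian matrix with $d-o(d)$ rows and $o(d)$ columns. For a vector orthogonal to $U_{\ell-1}$, the equation defining $V_{\ell+1}$ reduces to $(XQ_\ell)^\top V_{\ell+1}=-Q_\ell^\top s_\ell$. So a solution exists, and $|V_{\ell+1}|\le|s_\ell|/\mu_\ell$.

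\emph{Step 3: the unexplained variance.} Let $v_\ell=\sigma^2+\dist(\theta,A_\ell)^2$. Define
\[
g_0=d\,\dist(\theta,A_1)^2,\qquad g_\ell=(d+D/v_\ell)\,\dist(\theta,A_{\ell+1}+U_\ell)^2\quad(1\le\ell<L).
\]
We claim that for each fixed $n\ge1$,
\begin{equation}\label{eq:g}
\|d/g_\ell\|_n\le1+o(1).
\end{equation}
The space $A_1$ is deterministic, so $g_0$ is chi-square with $d-o(d)$ degrees of freedom, and it satisfies \eqref{eq:g}.

For $\ell\ge1$, the transcript after step $\ell$ determines $K=A_{\ell+1}+U_\ell$. Let $k=\dim K^\perp=d-o(d)$. Condition on this transcript and on $P_K\theta$, and put $z=\log|P_{K^\perp}\theta|^2$. Then $v_\ell=a+e^z$ for a constant $a>0$. By Lemma~\ref{lem:post}(a), there is a constant $b\ge0$ such that $z$ has density
\[
\pi(z)\propto\exp\Big(\tfrac12\big[kz-de^z-(D-m)\log v_\ell-b/v_\ell\big]\Big).
\]
As functions of $z$, we have $(\log\pi)'\ge(k-g_\ell)/2$ and $g_\ell'\le g_\ell$. For $k>2n$, integration by parts gives
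\[
\tfrac12\,\E\big[g_\ell^{-n}(k-g_\ell)\big]\le\E\big[g_\ell^{-n}(\log\pi)'\big]=n\,\E\big[g_\ell^{-n-1}g_\ell'\big]\le n\,\E g_\ell^{-n}.
\]
So $(k-2n)\E g_\ell^{-n}\le\E g_\ell^{1-n}\le(\E g_\ell^{-n})^{1-1/n}$. Thus $\|1/g_\ell\|_n\le1/(k-2n)$, which proves \eqref{eq:g}.

By definition, $v_1=\sigma^2+g_0/d$ and $v_{\ell+1}\ge\sigma^2+(g_\ell/d)(1+\alpha/v_\ell)^{-1}$. The map $v\mapsto(1+\alpha/v)^{-1}$ is increasing and concave, and vanishes at $0$. Induction therefore gives
\begin{equation}\label{eq:v}
v_L\ge(\sigma^2+\mathcal E_{L-1})\prod_{\ell=0}^{L-1}\min(1,g_\ell/d).
\end{equation}

\emph{Step 4: the Cram\'er--Rao bound.} Let $V=\sum_{\ell=1}^{L+1}c_\ell V_\ell$, with deterministic coefficients and $c_1=1$. Then $V^\top q=1$, and the final transcript determines $V$. Under the posterior, integration by parts gives
\[
\E\big[(\theta^\top q-\psi)\,\tfrac12\partial_V\Psi\big]=1,\qquad \E\big(\tfrac12\partial_V\Psi\big)^2=\E\,\tfrac12\partial_V^2\Psi .
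\]
Cauchy--Schwarz, followed by Jensen's inequality over transcripts, gives $\mathcal R\ge d/\E[\tfrac12\partial_V^2\Psi]$.

We have $r=y-X^\top P_{A_L}\theta\in W_L$ for every $\theta$, so the last term of $\Psi$ vanishes. Also $P_{A_L^\perp}V=c_{L+1}V_{L+1}$ and $P_{W_L}X^\top V=\sum_{\ell\le L}(c_\ell-c_{\ell+1})s_\ell$. Hence
\[
\tfrac12\partial_V^2\Psi\le d\sum_{\ell=1}^{L+1}c_\ell^2|V_\ell|^2+\frac1{\sigma^2}\sum_{\ell=1}^L(c_\ell-c_{\ell+1})^2|s_\ell|^2+\frac{D}{v_L}\,c_{L+1}^2|V_{L+1}|^2 .
\]
By Step 2 and \eqref{eq:v}, this is at most $d\,\Xi\,J(c)$, where
\begin{align*}
J(c)&=\sum_{\ell=1}^{L+1}\alpha^{\ell-1}c_\ell^2+\frac1{\sigma^2}\sum_{\ell=1}^L\alpha^\ell(c_\ell-c_{\ell+1})^2+\frac{\alpha^{L+1}c_{L+1}^2}{\sigma^2+\mathcal E_{L-1}},\\
\Xi&=\max\Big(1,\frac{\|G'\|^2}{D}\Big)^L\ \prod_{\ell=1}^L\max\Big(1,\frac d{\mu_\ell^2}\Big)\max\Big(1,\frac d{g_{\ell-1}}\Big).
\end{align*}
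Each factor of $\Xi$ tends to $1$ in probability and has bounded moments of every fixed order. This follows from \eqref{eq:conc} and \eqref{eq:small} for $G'$ and $\mu_\ell$, and from \eqref{eq:g} with arbitrarily large $n$ for $g_\ell$. So $\E\,\Xi\to1$, uniformly in $\sigma$ and in the procedure.

It remains to minimize $J$. By \eqref{eq:se}, the last term of the first sum and the final term add up to $\alpha^Lc_{L+1}^2/\mathcal E_L$. For every $j$,
\[
\alpha^{\ell-1}c_\ell^2+\alpha^\ell\min_{c_{\ell+1}}\Big[\frac{(c_\ell-c_{\ell+1})^2}{\sigma^2}+\frac{c_{\ell+1}^2}{\mathcal E_j}\Big]
=\alpha^{\ell-1}c_\ell^2\Big(1+\frac\alpha{\sigma^2+\mathcal E_j}\Big)=\frac{\alpha^{\ell-1}c_\ell^2}{\mathcal E_{j+1}} .
\]
Applying this for $\ell=L,\dots,1$ gives $\min J=1/\mathcal E_{2L}$. Therefore $\mathcal R\ge\mathcal E_{2L}/\E\,\Xi=(1-o(1))\,\mathcal E_{2L}$.
\end{proof}

\end{document}
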